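# Deconvolving a Positive Density on an Interval under an Unknown, Light-Tailed, Infinitely Divisible Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** One sample of $X+\varepsilon$ is observed. The density of $X$ lives on an unknown bounded interval, where it has known Sobolev smoothness $s\ge2$ and a logarithmic derivative bounded by $L$. The error is centred and has a bounded exponential moment of order $\rho>2L$. It need not be symmetric or belong to a parametric family. For infinitely divisible errors, one estimator attains the $L_1$-rate $n^{-s/(2s+2\alpha+1)}$ whenever the error is ordinary smooth of unknown order $\alpha$. This is the minimax rate for a known symmetric gamma error of that order. Over all infinitely divisible errors with the moment bound, the same estimator attains the minimax rate $(\ln n)^{-s/2}$. Infinite divisibility can be replaced by a polynomial lower bound on the characteristic function of the error near the complex zeros of that of $X$. The polynomial rate is then attained in every closed identifiable model. Our lower bounds require that the classes are not too small.

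## 1 Introduction

Let $X_1,\varepsilon_1,\dots,X_n,\varepsilon_n$ be independent, the $X_j$ with density $f$ and the $\varepsilon_j$ with distribution $g$. We want to estimate $f$ from

$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,$$

whose density is $h=f*g$. Classically, $g$ is known. If its Fourier transform decays like $|t|^{-\alpha}$ and $f$ has smoothness $s$, the optimal rate is $n^{-s/(2s+2\alpha+1)}$ (Carroll and Hall (1988), Fan (1991)). Knowledge of $g$ can be replaced by direct observations of the error (Efromovich (1997), Neumann (1997), Johannes (2009)). Over Sobolev classes on the line, their number must grow like a power of $n$ to preserve this rate.

Meister (2004) studied the case where one only knows $f\in\mathcal F$ and $g\in\mathcal G$. He called the classes *overlapping* if two different targets can produce the same $h$, and showed that this excludes consistent estimation. For one class $\mathcal F$ and two candidate errors, Laplace and normal, he selected the error by a test and lost nothing in the worst-case rate. This raises two questions. Is overlapping the only obstacle? Can the known-error rate survive when $\mathcal G$ is infinite-dimensional?

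Much later work concerns normal or stable errors with an unknown parameter, and gives consistency or logarithmic rates (Butucea and Matias (2005), Meister (2006), Butucea, Matias and Pouet (2008), Schwarz and Van Bellegem (2010), Kneip, Simar and Van Keilegom (2015)). Meister (2007) treats compactly supported $f$ when the Fourier transform of $g$ is known on an interval. Delaigle and Hall (2016) and Florens, Simar and Van Keilegom (2020) allow nonparametric errors, which must be symmetric. Gassiat, Le Corff and Lehéricy (2022) need no symmetry, but their signal is multivariate and their rates are logarithmic. They ask whether noise-dependent minimax rates can be recovered by restricting the unknown noise. We know of no earlier work that reaches the known-error rate from one univariate sample over a nonparametric class of possibly asymmetric errors.

We obtain such a result for densities on an unknown interval that have smoothness $s\ge2$ and satisfy $|f'|\le Lf$ there. The errors are centred, with $Ee^{\rho|\varepsilon|}\le M$. For $\rho>2L$ we prove the following.

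- If the error is infinitely divisible and ordinary smooth of unknown order $\alpha$, the rate $n^{-s/(2s+2\alpha+1)}$ is attained.
- Drop infinite divisibility, and suppose that the transform of $g$ is at least of order $|z|^{-\alpha}$ near the complex zeros of the transform of $f$. Then every closed model either overlaps or admits that same rate.
- Under the same lower bound, overlapping is overcome by knowing $g$ to a fixed accuracy, or by $O(\ln n)$ direct observations of the error.

For classes that are not too small, we also give lower bounds for infinitely divisible errors. If $\rho<2L$, the known-error rate is unattainable for all large $s$. If $\rho<L$, identifiability fails.

The estimator never divides by the transform of the error. It locates complex zeros of the empirical characteristic function and reconstructs $f$ from them. Convolution does not move the zeros that belong to $f$, so a test among finitely many candidates is enough to find them.

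Several ingredients are classical. A compactly supported density is determined up to translation by the zeros of its transform (Titchmarsh (1926)). Lane and Bates (1987) separate zero sets for the blind deconvolution of images. Lemma 1 uses an argument of Pólya (1918). Lemma 2 is a finite-data relative of results on sine-type functions (Levin (1996), Buterin (2022)). For known errors, transforms off the real axis are used by Belomestny and Goldenshluger (2021). Our lower bounds use signed Lévy measures, as in Lindner, Pan and Sato (2018).

Section 2 treats the zeros and overlapping. Section 3 contains the estimator and the risk bounds. The proofs are in section 4.

## 2 Zeros and overlapping

Write $\psi_\mu(z)=\int e^{izx}\,d\mu(x)$, also for complex $z$. Fix $s\ge2$, $L,\rho>0$ and $A,B,M>1$. The class $\mathcal F$ consists of the densities

$$f(x)=\frac1\ell\,u\Big(\frac{x-a}{\ell}\Big),\qquad |a|\le A,\quad 1/A\le\ell\le A,$$

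where the *shape* $u$ is a density on $[0,1]$, extended by zero, with

$$\|u\|_{H^s(0,1)}\le B,\qquad |u'|\le L\ell\,u\ \text{ on }[0,1]. \tag{2.1}$$

Thus $e^{-LA}\le u\le e^{LA}$ on $[0,1]$, and $f$ jumps at both of its unknown endpoints. The set of triples $(a,\ell,u)$ is compact in $\mathbb R^2\times C^1[0,1]$. It is homeomorphic to $\mathcal F$ with the $L_1$-distance.

The error distributions need not have densities. For $\alpha,\kappa>0$, put

$$\begin{aligned}
\mathcal G_0&:=\Big\{g:\ \int x\,dg=0,\ \int e^{\rho|x|}dg\le M\Big\},\\
\mathcal I&:=\{g\in\mathcal G_0:\ g\text{ is infinitely divisible}\},\\
\mathcal I_\alpha&:=\{g\in\mathcal I:\ |\psi_g(t)|\ge\kappa(1+|t|)^{-\alpha}\ \ \forall t\in\mathbb R\}.
\end{aligned}$$

These sets are weakly compact. Subject to the moment bound, $\mathcal I$ contains the centred normal, Laplace, gamma, logistic and compound Poisson distributions and their convolutions. We write $g_\alpha$ for the symmetric gamma distribution with $\psi_{g_\alpha}(z)=(1+z^2/(4\rho^2))^{-\alpha/2}$.

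A *model* is a set $\mathcal M\subseteq\mathcal F\times\mathcal G_0$. It *overlaps* if it contains $(f,g)$ and $(\tilde f,\tilde g)$ with $f\ne\tilde f$ and $f*g=\tilde f*\tilde g$. For negative results we assume that the classes are *ample*. This means that $B$ and $M$ are sufficiently large, and then $\kappa$ sufficiently small, in terms of the other parameters. The positive constants $c,C$ depend only on the fixed parameters.

The zeros of $\psi_f$ are symmetric under $z\mapsto-\bar z$. List those with positive real part as $z_1,z_2,\dots$, with multiplicity and by increasing real part. Then $\zeta_k:=\ell z_k$ are the corresponding zeros of $\psi_u$. Put $\tau:=\ln(u(1)/u(0))$ and $H:=LA+1$. For an integer $k_0\ge1$ and $k\ge k_0$, define

$$Q_0:=\{0\le\operatorname{Re}\zeta\le(2k_0+1)\pi,\ |\operatorname{Im}\zeta|\le H\},\qquad Q_k:=\{|\operatorname{Re}\zeta-2\pi k|\le\pi,\ |\operatorname{Im}\zeta|\le H\}.$$

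**Lemma 1** *For $f\in\mathcal F$, every zero of $\psi_f$ satisfies $|\operatorname{Im}z|\le L$ and $|\operatorname{Re}z|>\pi/\ell$. If $k_0$ is sufficiently large, then for all $f\in\mathcal F$ and $k\ge k_0$,*

$$|\zeta_k-2\pi k-i\tau|\le C/k\le1, \tag{2.2}$$

$$c\,|\zeta-\zeta_k|/k\le|\psi_u(\zeta)|\le C\,|\zeta-\zeta_k|/k\qquad\text{on }Q_k, \tag{2.3}$$

$$|\psi_u(\zeta)|\ge c\prod_{j\le k_0}|\zeta-\zeta_j|\qquad\text{on }Q_0. \tag{2.4}$$

*Only the last constant depends on $k_0$. The unordered tuple $z_1,\dots,z_{k_0}$ and each $z_k$ with $k>k_0$ depend continuously on $f$.*

The first $k_0$ zeros may be multiple, so we record them through their power sums. Define

$$\theta_0(f):=\int xf(x)\,dx,\qquad\theta_k(f):=\sum_{j\le k_0}z_j^k\quad(1\le k\le k_0),\qquad\theta_k(f):=\frac{z_k}k\quad(k>k_0),$$

and $|\theta|_K^2:=\sum_{k=0}^K|\theta_k|^2$. From now on, constants may depend on $k_0$.

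**Lemma 2** *For all $f,\tilde f\in\mathcal F$ and $K\ge k_0$,*

$$c\,\|f-\tilde f\|_1\le|a-\tilde a|+|\ell-\tilde\ell|+\|u-\tilde u\|_2\le C\big(|\theta(f)-\theta(\tilde f)|_K+K^{-s}\big).$$

The next lemma produces pairs that overlap or nearly overlap. For a signed measure, $\|\cdot\|$ is the total variation norm.

**Lemma 3** *Let $u,\tilde u\in\mathcal F$ have support $[0,1]$, and suppose that*

$$\psi_{\tilde u}(t)=\psi_u(t)\exp\int(e^{itx}-1)\,d(\nu_1+\nu_2)(x),\qquad t\in\mathbb R,$$

*for signed measures with $\int e^{\rho|x|}d|\nu_1|\le\min\{1,\rho\}$ and $\|\nu_2\|\le1$. Let $g_*$ be centred and infinitely divisible with $\int e^{\rho|x|}dg_*\le Me^{-1-\rho}$. Then there are $f,\tilde f\in\mathcal F$ and $g,\tilde g\in\mathcal I$ such that $|\psi_g|,|\psi_{\tilde g}|\ge e^{-2}|\psi_{g_*}|$ on $\mathbb R$ and*

$$\|f-\tilde f\|_1\ge c\,\|u-\tilde u\|_1,\qquad\|f*g-\tilde f*\tilde g\|_1\le C\,\|g_**\nu_2\|.$$

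**Theorem 1** *(a) Let $\rho>L$, and let $\mathcal Z$ consist of those $g\in\mathcal G_0$ for which $\psi_g$ has no zero in $|\operatorname{Im}z|\le L$. Then $\mathcal I\subseteq\mathcal Z$, and $\mathcal F\times\mathcal Z$ does not overlap.*

*(b) If $\rho<L$ and the classes are ample, then $\mathcal F\times\mathcal I_\alpha$ overlaps.*

## 3 Uniformly robust $L_1(\mathbb R)$-estimation

Choose $p$ and $\delta$ with

$$1<p\le2,\qquad s\ge\frac p{p-1},\qquad0<\delta\le\min\{1/A,L\},\qquad p(L+2\delta)\le\rho, \tag{3.1}$$

and put $N:=n^{1-1/p}$. In the main case $\rho>2L$, we take $p=2$ and $\delta$ small, so that $N=\sqrt n$.

Beyond the conditions defining $\mathcal G_0$, the error enters our bounds only through

$$\gamma_K(f,g):=\min\{|\psi_g(z)|:\ |z-z_k|\le\delta\text{ for some }k\le K\}.$$

With $1/0:=\infty$, define

$$r_n(f,g):=\inf_{K\ge1}\Big\{K^{-s}+\frac{\sqrt K}{N\gamma_K(f,g)}\Big\},$$

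$$\mathcal S_\alpha:=\{(f,g)\in\mathcal F\times\mathcal G_0:\ \gamma_K(f,g)\ge\kappa K^{-\alpha}\ \ \forall K\}.$$

Taking $K=\lceil N^{2/(2s+2\alpha+1)}\rceil$ gives

$$\sup_{\mathcal S_\alpha}r_n\le C\,N^{-2s/(2s+2\alpha+1)}. \tag{3.2}$$

For $p=2$ this is the classical rate $n^{-s/(2s+2\alpha+1)}$.

By (2.2), we can fix $k_0$ so large that $|z_{k+1}-z_k-2\pi/\ell|\le\delta/16$ for all $k\ge k_0$ and $f\in\mathcal F$. By lemma 1 and compactness, there is then an $\eta>0$ with the following property. If $f,f^*\in\mathcal F$ and $\|f-f^*\|_1\le\eta$, then, after a permutation of the first $k_0$ zeros of $\psi_{f^*}$,

$$|z_k-z_k^*|\le\delta/8\quad(k\le k_0+1),\qquad|z_{k+1}-z_k-2\pi/\ell^*|\le\delta/8\quad(k>k_0). \tag{3.3}$$

Given a pilot $f^*\in\mathcal F$, we construct the estimator from the entire function $\hat\psi(z):=n^{-1}\sum_je^{izY_j}$.

1. Let $\hat\theta_0$ be the sample mean. Let $U$ be the union of the open discs of radius $\delta/2$ around $z_1^*,\dots,z_{k_0}^*$. For $1\le k\le k_0$, let $\hat\theta_k$ be the sum of the $k$-th powers of the zeros of $\hat\psi$ in $U$, with multiplicity.

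2. Start with $w_{k_0+1}:=z^*_{k_0+1}$. Let $D_k$ be the open disc of radius $\delta/2$ around $w_k$. Stage $k$ *succeeds* if $\hat\psi$ has exactly one zero $\hat z_k$ in $D_k$, counted with multiplicity. In that case put
$$\hat\theta_k:=\hat z_k/k,\qquad\hat\mu_k:=k\min_{\partial D_k}|\hat\psi|,\qquad w_{k+1}:=\hat z_k+2\pi/\ell^*.$$

3. Let $\hat K$ be the largest $K>k_0$ such that all stages $k_0<k\le K$ succeed with $N\hat\mu_k\ge K^{s+1/2}$. If there is none, put $\hat K:=k_0$.

4. Let $\hat f_n$ be the first member of a fixed dense sequence in $\mathcal F$ that minimizes $|\theta(\cdot)-\hat\theta|_{\hat K}$ up to $1/n$.

**Theorem 2** *Assume (3.1). For all $(f,g)\in\mathcal F\times\mathcal G_0$ and every pilot $f^*$, which may depend on the data,*

$$E_{f*g}\Big[\|\hat f_n-f\|_1\,\mathbf 1\{\|f^*-f\|_1\le\eta\}\Big]\le C\,r_n(f,g).$$

The required accuracy $\eta$ does not shrink with $n$. The pilot can therefore be chosen by a test among a fixed finite number of candidates. This gives a converse, with rates, to theorem 1 of Meister (2004).

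**Theorem 3** *Assume (3.1), and let $\mathcal M\subseteq\mathcal F\times\mathcal G_0$ be closed. If $\mathcal M$ overlaps, no estimator is consistent on $\mathcal M$. Otherwise there is an estimator with*

$$E_{f*g}\|\hat f_n-f\|_1\le C_{\mathcal M}\,r_n(f,g)\qquad\text{for all }(f,g)\in\mathcal M.$$

*In particular, for $\rho>2L$ and $p=2$, every closed model $\mathcal M\subseteq\mathcal S_\alpha$ either overlaps or admits the uniform rate $n^{-s/(2s+2\alpha+1)}$.*

For infinitely divisible errors, only the usual condition on the real axis is needed.

**Theorem 4** *Assume (3.1). There is one estimator, not depending on $g$, $\alpha$ or $\kappa$, such that for $n\ge2$ and all $\alpha,\kappa>0$,*

$$\sup_{g\in\mathcal I}\sup_{f\in\mathcal F}E_{f*g}\|\hat f_n-f\|_1\le C(\ln n)^{-s/2},$$

$$\sup_{g\in\mathcal I_\alpha}\sup_{f\in\mathcal F}E_{f*g}\|\hat f_n-f\|_1\le C_{\alpha,\kappa}\,N^{-2s/(2s+2\alpha+1)}.$$

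*For $\rho>2L$ and $p=2$, the second rate is $n^{-s/(2s+2\alpha+1)}$.*

Two examples go beyond infinite divisibility.

(1) Let $\mathcal G$ consist of all $g\in\mathcal G_0$ with $|\psi_g(z)|\ge\kappa(1+|z|)^{-\alpha}$ for $|\operatorname{Im}z|\le L+\delta$. The model $\mathcal F\times\mathcal G$ is closed and, by theorem 1, does not overlap. Theorem 3 gives the rate (3.2).

(2) Suppose that $z^\alpha\psi_g(z)-b_1e^{ix_1z}-b_2e^{ix_2z}\to0$ as $\operatorname{Re}z\to+\infty$, uniformly for $|\operatorname{Im}z|\le\rho/p$, where $b_1\ne0$ and $x_1\ne x_2$ are real. This covers uniform and truncated normal errors, and smooth compactly supported perturbations of a Laplace density. The two terms have equal modulus on at most one horizontal line, while $\operatorname{Im}z_k\to\tau/\ell$. Hence $(f,g)\in\mathcal S_\alpha$ for some $\delta,\kappa>0$, provided that $\psi_f$ and $\psi_g$ have no common zero and $\tau/\ell$ avoids at most one value.

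The whole of $\mathcal S_\alpha$ can overlap. Rough information on the error removes this obstacle. Let $d_L$ be the Lévy distance.

**Theorem 5** *Assume (3.1). There is an $\eta_1>0$ and an estimator, based on $Y_1,\dots,Y_n$ and a possibly random distribution $g^*$, such that for all $(f,g)\in\mathcal F\times\mathcal G_0$,*

$$E\Big[\|\hat f_n-f\|_1\,\mathbf 1\{d_L(g^*,g)\le\eta_1\}\Big]\le C\,r_n(f,g).$$

*If $g^*$ is the empirical distribution of $m$ independent observations from $g$, then $E\|\hat f_n-f\|_1\le C(r_n(f,g)+e^{-cm})$.*

We finish with the lower bounds.

**Theorem 6** *Let $\alpha>0$ and let the classes be ample. For all large $n$, every estimator has maximal $L_1$-risk at least*

*(a) $c\,n^{-s/(2s+2\alpha+1)}$ on $\mathcal F\times\{g_\alpha\}$, that is, with a known error;*

*(b) $c\,(\ln n)^{-s/2}$ on $\mathcal F\times\mathcal I$;*

*(c) $c\,n^{-(1-L/\rho)}$ on $\mathcal F\times\mathcal I_\alpha$ if $\rho>L$, and $c/\ln n$ there if $\rho=L$;*

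*(d) $c\,e^{-Cm}$ on $\mathcal S_\alpha$, if $\alpha>1$, (3.1) holds and the estimator may also use an independent sample of size $m$ from $g$.*

Since $g_\alpha\in\mathcal I_\alpha$ for ample classes, both rates of theorem 4 are then minimax when $\rho>2L$. For $\alpha>1$, theorem 5 and part (d) show that an error sample of order $\ln n$ is sufficient and necessary for the rate (3.2) on $\mathcal S_\alpha$.

For $L<\rho<2L$ we have $1-L/\rho<1/2$, so part (c) excludes the known-error rate for all large $s$. In that range, theorem 4 gives the exponent $2bs/(2s+2\alpha+1)$ for every $b$ with $1/s\le b<1-L/\rho$. The two exponents meet only as $s\to\infty$, and we have not determined the exact rate for $L\le\rho\le2L$. Our estimators use the constants that define $\mathcal F$ and $\mathcal G_0$. We make no claim about their computational cost.

## 4 Proofs

**Proof of lemma 1:** Put $u_y(x):=u(x)e^{-yx}$, so that $\psi_u(t+iy)=\int_0^1e^{itx}u_y(x)\,dx$. For $|t|\le\pi$,

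$$\operatorname{Re}\big(e^{-it/2}\psi_u(t+iy)\big)=\int_0^1\cos\big(t(x-\tfrac12)\big)u_y(x)\,dx>0.$$

If $y>L\ell$, then $u_y'<0$, and for $t\ne0$,

$$t\operatorname{Im}\psi_u(t+iy)=u_y(1)(1-\cos t)-\int_0^1u_y'(x)(1-\cos tx)\,dx>0.$$

The case $y<-L\ell$ follows by reflecting $u$. Since $\psi_f(z)=e^{iaz}\psi_u(\ell z)$, the first assertion is proved.

Put $P(\zeta):=u(1)e^{i\zeta}-u(0)$ and $m(\zeta):=\max\{1,|e^{i\zeta}|\}$. Since $\|u'\|_\infty+\|u''\|_1\le C$, two integrations by parts give

$$|i\zeta\psi_u(\zeta)-P(\zeta)|\le C\,m(\zeta)/|\zeta|. \tag{4.1}$$

The zeros of $P$ are $2\pi k+i\tau$, $k\in\mathbb Z$, and $|\tau|\le H-1$. We have $|P|\ge c\,m$ wherever $\operatorname{Re}\zeta$ is an odd multiple of $\pi$ or $|\operatorname{Im}\zeta|\ge H$. At all such points with $|\zeta|$ large,

$$c\,m(\zeta)\le|\zeta\psi_u(\zeta)|\le C\,m(\zeta). \tag{4.2}$$

Apply Rouché's theorem on the square $|\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|\le(2k+1)\pi$. For all large $k$, uniformly in $f$, the function $\zeta\psi_u$ has $2k+1$ zeros there. One is the origin, and by symmetry $k$ have positive real part. Hence $\zeta_k$ is the only zero in $Q_k$, and it is simple.

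On $Q_k$ we have $|P(\zeta)|\ge c|\zeta-2\pi k-i\tau|$, so (4.1) gives (2.2). The function $k\psi_u(\zeta)/(\zeta-\zeta_k)$ has no zero in $Q_k$. By (4.2), its modulus lies between two positive constants on $\partial Q_k$. The maximum and minimum principles give (2.3).

The zeros in $Q_0$ are $\zeta_1,\dots,\zeta_{k_0}$, and they have distance at least $1$ from $\partial Q_0$. By compactness of $\mathcal F$, $|\psi_u|\ge c$ on $\partial Q_0$. The minimum principle gives (2.4). Continuity follows from Hurwitz's theorem. ■

**Proof of lemma 2:** The first inequality holds because the shapes are uniformly bounded and uniformly Lipschitz on $[0,1]$. We prove the second in three steps.

*Step 1.* Let $v\in L_2(0,1)$ be real with $\int v=0$. Put $p_u(\zeta):=\prod_{j\le k_0}(\zeta-\zeta_j)$ and

$$T_k(v):=\oint_{\partial Q_0}\zeta^{k-1}\frac{\psi_v(\zeta)}{p_u(\zeta)}\,d\zeta\quad(1\le k\le k_0),\qquad T_k(v):=\psi_v(\zeta_k)\quad(k>k_0).$$

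We claim that, uniformly in $f\in\mathcal F$,

$$c\,\|v\|_2^2\le\sum_{k\ge1}|T_k(v)|^2\le C\,\|v\|_2^2. \tag{4.3}$$

The numbers $c_k(v):=\psi_v(2\pi k+i\tau)$, $k\in\mathbb Z$, are the Fourier coefficients of $v(x)e^{-\tau x}$. By (2.2),

$$|T_k(v)-c_k(v)|\le C\|v\|_2/k,\qquad k>k_0. \tag{4.4}$$

With Parseval's identity, this gives the upper bound.

Suppose the lower bound fails. Then there are $f_j\to f$ in $\mathcal F$ and unit vectors $v_j$, converging weakly to some $v$, such that the sums in (4.3) formed with $f_j$ and $v_j$ tend to zero. The transforms $\psi_{v_j}$ converge locally uniformly and the zeros are continuous in $f$. So $T_k(v)=0$ for all $k$, where $T_k$ is formed with $f$.

Write $\psi_v=p_uq+r$ with $q$ entire and $r$ a polynomial of degree less than $k_0$. The first $k_0$ equations say that $r/p_u=O(|\zeta|^{-k_0-1})$ at infinity, so $r=0$. As $v$ is real, $\psi_v$ therefore vanishes at all zeros of $\psi_u$, with multiplicity. It also vanishes at $0$.

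Thus $\psi_v(\zeta)/(\zeta\psi_u(\zeta))$ is entire. By (4.2) it is uniformly bounded on the boundaries of the squares used above, so it is constant. It tends to zero along the positive imaginary axis. Hence $v=0$.

It follows that $c_k(v_j)\to0$ for each $k$. By (4.4), $\limsup_j\sum_{k>J}|c_k(v_j)|^2\le C/J$ for every $J\ge k_0$. Since $c_{-k}=\overline{c_k}$, Parseval's identity gives $\|v_j\|_2\to0$, a contradiction.

*Step 2.* Now let $v:=\tilde u-u$, so that $\|v\|_{H^s}\le2B$. The standard interpolation inequalities on $(0,1)$ give

$$\|v\|_{H^1}\le C\|v\|_2^{1-1/s},\qquad\|v\|_\infty^2\le C\|v\|_2\|v\|_{H^1}.$$

Integrating by parts in $c_k(v)$ and using (4.4), we get for $J\ge k_0$

$$\sum_{k>J}|T_k(v)|^2\le C\Big(\frac{\|v\|_\infty^2}J+\frac{\|v\|_{H^1}^2}{J^2}\Big)\le C\Big(\frac{\|v\|_2^{2-1/s}}J+\frac{\|v\|_2^{2-2/s}}{J^2}\Big).$$

By Young's inequality, this is at most $\xi\|v\|_2^2+C_\xi J^{-2s}$ for any $\xi>0$. For small $\xi$, (4.3) yields

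$$\|v\|_2^2\le C\Big(\sum_{k\le J}|T_k(v)|^2+J^{-2s}\Big). \tag{4.5}$$

*Step 3.* Put $d_k:=|\theta_k(f)-\theta_k(\tilde f)|$, $d:=|\theta(f)-\theta(\tilde f)|_K$ and $\lambda:=|\ell-\tilde\ell|$. For $k>k_0$ we have $T_k(v)=\psi_{\tilde u}(\zeta_k)$. By (2.3), its modulus is comparable to $|\tilde\zeta_k-\zeta_k|/k$. Moreover,

$$\tilde\zeta_k-\zeta_k=\tilde\ell(\tilde z_k-z_k)+(\tilde\ell-\ell)z_k,$$

and $|z_k|$ is comparable to $k$. Hence

$$|T_k(v)|\le C(d_k+\lambda),\qquad\lambda\le C(d_k+|T_k(v)|). \tag{4.6}$$

Since $\psi_u/p_u$ and $\psi_{\tilde u}/p_{\tilde u}$ are entire, we have for $k\le k_0$

$$T_k(v)=\oint_{\partial Q_0}\zeta^{k-1}\psi_{\tilde u}\,\Big(\frac1{p_u}-\frac1{p_{\tilde u}}\Big)\,d\zeta.$$

By Newton's identities, the coefficients of $p_u$ are polynomials in the bounded quantities $\ell,\theta_1,\dots,\theta_{k_0}$. So $|T_k(v)|\le C(d+\lambda)$ for these $k$.

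For $K\ge2k_0$ and $k_0\le J\le K$, the bounds (4.3), (4.5) and (4.6) now give

$$\|v\|_2^2\le C(d^2+J\lambda^2+J^{-2s}),\qquad K\lambda^2\le C(d^2+\|v\|_2^2).$$

Take $J=\lfloor\xi K\rfloor$ with a sufficiently small constant $\xi$, and insert the second inequality into the first. For $K\ge k_0/\xi$, we obtain $\|v\|_2+\lambda\le C(d+K^{-s})$. For smaller $K$, this holds after enlarging $C$. Finally, $\theta_0=a+\ell\int xu(x)\,dx$ gives $|a-\tilde a|\le C(d+\lambda+\|v\|_2)$. ■

**Proof of lemma 3:** Let $G$ and $\tilde G$ be the convolutions of $g_*$ with the compound Poisson distributions whose Lévy measures are $\nu_1^+$ and $\nu_1^-$, respectively. Their means $b,\tilde b$ lie in $[-1,1]$. Let $g,\tilde g$ be their centred versions, and put $f:=u(\cdot-b)$ and $\tilde f:=\tilde u(\cdot-\tilde b)$.

Each compound Poisson factor integrates $e^{\rho|x|}$ to at most $e$, and its transform has modulus at least $e^{-2}$ on $\mathbb R$. This gives the assertions on $g$ and $\tilde g$.

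Put $\mu:=\nu_2-\nu_2(\mathbb R)\delta_0$. Comparing Fourier transforms shows that

$$\tilde f*\tilde g=f*g*\sum_{k\ge0}\mu^{*k}/k!.$$

Since $\|\mu\|\le2$ and $|\nu_2(\mathbb R)|\le\|g_**\nu_2\|$,

$$\|\tilde f*\tilde g-f*g\|_1\le e^2\|g_**\mu\|\le2e^2\|g_**\nu_2\|.$$

Let $d:=\min\{|b-\tilde b|,1\}$. Comparing supports gives $\|f-\tilde f\|_1\ge cd$. Since $\tilde u$ has bounded variation, also $\|u-\tilde u\|_1\le\|f-\tilde f\|_1+Cd$. These two inequalities give the remaining claim. ■

**Proof of theorem 1:** (a) Let $g\in\mathcal I$ have Gaussian variance $\sigma^2$ and Lévy measure $\Pi$. The Lévy–Khintchine formula extends to the strip in which exponential moments exist (Sato (1999), theorem 25.17):

$$\psi_g(z)=\exp\Big\{-\frac{\sigma^2z^2}2+\int(e^{izx}-1-izx)\,d\Pi(x)\Big\},\qquad|\operatorname{Im}z|\le\rho. \tag{4.7}$$

Hence $\mathcal I\subseteq\mathcal Z$.

If $f*g=\tilde f*\tilde g$ with $g,\tilde g\in\mathcal Z$, then $\psi_f\psi_g=\psi_{\tilde f}\psi_{\tilde g}$ for $|\operatorname{Im}z|<\rho$. By lemma 1, $\psi_f$ and $\psi_{\tilde f}$ have the same zeros with the same multiplicities. The means agree because the errors are centred. Lemma 2 with $K\to\infty$ gives $f=\tilde f$.

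(b) Let $u_\lambda$ be the density on $[0,1]$ proportional to $e^{-\lambda x}$. Then

$$\psi_{u_\lambda}(z)=\frac{1-e^{iz-\lambda}}{(1-e^{-\lambda})(1-iz/\lambda)}. \tag{4.8}$$

We use the logarithmic series and Frullani's formula

$$(1-it/\beta)^{-1}=\exp\int_0^\infty(e^{itx}-1)\frac{e^{-\beta x}}x\,dx,\qquad\operatorname{Re}\beta>0. \tag{4.9}$$

For $0<\xi<L$, they give $\psi_{u_{L-\xi}}(t)=\psi_{u_L}(t)\exp\int(e^{itx}-1)\,d\nu$, where

$$d\nu=\frac{e^{-(L-\xi)x}-e^{-Lx}}x\Big(dx-\sum_{j\ge1}\delta_j(dx)\Big)\qquad\text{on }(0,\infty). \tag{4.10}$$

The fraction lies between $0$ and $\xi e^{-(L-\xi)x}$. As $\rho<L$, we have $\int e^{\rho x}d|\nu|\to0$ for $\xi\to0$. Fix a small $\xi$ and apply lemma 3 with $\nu_1=\nu$, $\nu_2=0$ and $g_*=g_\alpha$. ■

**Proof of theorem 2:** Throughout, we work on the event $\|f^*-f\|_1\le\eta$, so (3.3) holds. The closure of $U$ is covered by the discs $|z-z_j|\le\delta$, $j\le k_0$. Its boundary has distance at least $3\delta/8$ from these $z_j$. Since $\ell\delta\le1$, lemma 1 provides a constant $c_1$ with

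$$|\psi_f|\ge c_1\ \text{ on }\partial U,\qquad|\psi_f(z)|\ge c_1/k\ \text{ if }k>k_0,\ \delta/4\le|z-z_k|\le\delta. \tag{4.11}$$

*Reduction.* Let $K$ be the largest positive integer with

$$c_1N\gamma_K\ge2K^{s+1/2}, \tag{4.12}$$

and let $K=0$ if there is none. For $J>K$, monotonicity of $\gamma_J$ gives $\sqrt J/(N\gamma_J)\ge(c_1/2)(K+1)^{-s}$. For $J\le K$ we have $J^{-s}\ge(K+1)^{-s}$. Hence $r_n\ge c(K+1)^{-s}$. As the loss is at most $2$, it suffices to bound the expectation by $CK^{-s}$ when $K>k_0$.

*The stochastic error.* Put

$$\Delta_k:=N\sup_{|z-z_k|\le\delta}|\hat\psi(z)-\psi_h(z)|.$$

These variables do not involve the pilot. For summable weights $b_k\ge0$, we claim

$$E\Big(\sum_kb_k\Delta_k^2\Big)^{p/2}\le C\Big(\sum_kb_k\Big)^{p/2}. \tag{4.13}$$

Consider the Hilbert space $L_2$ over the disjoint union of the circles $|z-z_k|=2\delta$, with arc length weighted by $b_k$. By Cauchy's formula, $\sum b_k\Delta_k^2\le CN^2\|\hat\psi-\psi_h\|^2$ in this space. Let $Z_j$ be the function $z\mapsto e^{izY_j}$. Symmetrization, Jensen's inequality and $p\le2$ give

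$$E\Big\|\sum_j(Z_j-EZ_j)\Big\|^p\le2^pE\Big(\sum_j\|Z_j\|^2\Big)^{p/2}\le2^pn\,E\|Z_1\|^p.$$

By lemma 1, $\|Z_1\|^2\le Ce^{2(L+2\delta)|Y_1|}\sum b_k$. With (3.1) and $N^p=n^{p-1}$, this proves (4.13).

Write $k\vee K:=\max\{k,K\}$ and define

$$W^2:=\sum_{k\ge1}(k\vee K)^{-2s-1}\Delta_k^2,\qquad V^2:=\sum_{k\ge1}(k\vee K)^{1-2s}\Delta_k^2.$$

Then $W\le V$. By (4.13) and $p(s-1)\ge s$,

$$EW\le CK^{-s},\qquad P(V>1/8)\le CK^{-p(s-1)}\le CK^{-s}.$$

We may therefore assume $V\le1/8$.

*The first zeros.* Since $\gamma_K>0$, the zeros of $\psi_h$ in $U$ are exactly $z_1,\dots,z_{k_0}$. By (4.11) and (4.12), $|\hat\psi/\psi_h-1|\le W/2\le1/16$ on $\partial U$. This boundary consists of circular arcs of total length at most $k_0\pi\delta$. The argument principle and an integration by parts give, for $1\le k\le k_0$,

$$|\hat\theta_k-\theta_k|=\Big|\frac k{2\pi}\oint_{\partial U}z^{k-1}\operatorname{Log}\frac{\hat\psi(z)}{\psi_h(z)}\,dz\Big|\le CW.$$

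*The later zeros.* Consider the statement

$$|w_k-z_k|\le\delta/4. \tag{4.14}$$

It holds for $k=k_0+1$. Suppose it holds for some $k$, and that stage $k$ succeeds with

$$N\hat\mu_k\ge(k\vee K)^{s+1/2}. \tag{4.15}$$

The function $\hat\psi(z)/(z-\hat z_k)$ has no zero in $\overline{D_k}$. By the minimum principle, its modulus there is at least $\hat\mu_k/(k\delta)$. Now $z_k\in D_k$, and $|\hat\psi(z_k)|\le\Delta_k/N$ because $\psi_h(z_k)=0$. Thus

$$|\hat z_k-z_k|\le\frac{\delta k\Delta_k}{N\hat\mu_k}\le\delta k\,(k\vee K)^{-s-1/2}\Delta_k\le\delta V\le\delta/8. \tag{4.16}$$

By (3.3), statement (4.14) follows for $k+1$. This step uses no lower bound on $\psi_g$.

Next suppose that (4.14) holds and $k\le K$. Then $z_k$ is the only zero of $\psi_h$ in $D_k$, and it is simple. On $\partial D_k$,

$$|\psi_h|\ge\frac{2K^{s+1/2}}{Nk},\qquad|\hat\psi-\psi_h|\le\frac{\Delta_k}N\le\frac{K^{s+1/2}}{8Nk}.$$

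By Rouché's theorem, stage $k$ succeeds, and (4.15) holds. Induction gives $\hat K\ge K$. For $K<k\le\hat K$, success and (4.15) hold by the definition of $\hat K$. So the induction continues, and (4.16) holds for all $k_0<k\le\hat K$.

*Conclusion.* We have shown that $|\hat\theta-\theta(f)|_{\hat K}\le|\hat\theta_0-\theta_0|+CW$. The definition of $\hat f_n$, the triangle inequality and lemma 2 give

$$\|\hat f_n-f\|_1\le C\big(|\hat\theta_0-\theta_0|+W+n^{-1}+K^{-s}\big).$$

Finally, $E|\hat\theta_0-\theta_0|\le Cn^{-1/2}$. By (4.12) and $\gamma_K\le M$, we have $n^{-1/2}\le1/N\le CK^{-s}$. ■

**Proof of theorem 3:** If $\mathcal M$ overlaps, a consistent estimator would converge in probability to two different limits under one distribution of the data. This is the argument of Meister (2004).

Otherwise we use a compactness argument in the tradition of Le Cam and Schwartz (1960). The Kolmogorov distance between $f*g$ and $\tilde f*\tilde g$ is continuous on $\mathcal M\times\mathcal M$, because these distributions have no atoms. It is positive on the compact subset where $\|f-\tilde f\|_1\ge\eta$. So it is at least $4\eta_0$ there, for some $\eta_0>0$.

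Choose finitely many pairs in $\mathcal M$ whose convolutions form an $\eta_0$-net in this distance. Let $f^*$ be the first component of the pair whose convolution is nearest to the empirical distribution. If the empirical distribution is within $\eta_0$ of $f*g$, then the selected convolution is within $3\eta_0$ of $f*g$, and so $\|f^*-f\|_1<\eta$.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart (1990)), the exceptional probability is at most $2e^{-2n\eta_0^2}$. Since $r_n\ge1/(MN)$, theorem 2 gives the risk bound. The last assertion follows from (3.2). ■

**Proof of theorem 4:** The model $\mathcal F\times\mathcal I$ is closed and, by theorem 1, does not overlap. Take the estimator of theorem 3. It remains to bound $\gamma_K$ from below.

Evaluating (4.7) at $\pm i\rho$ gives $\sigma^2\rho^2/2+\int(\cosh\rho x-1)\,d\Pi\le\ln M$. Hence

$$\sigma^2+\int x^2d\Pi+\int_{|x|>1}e^{\rho|x|}d\Pi\le C. \tag{4.17}$$

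Let $|y|\le L+\delta<\rho$. Jensen's inequality gives $\psi_g(iy)\ge1$, so

$$-\ln|\psi_g(t+iy)|\le-\ln\frac{|\psi_g(t+iy)|}{\psi_g(iy)}=\frac{\sigma^2t^2}2+\int(1-\cos tx)e^{-yx}d\Pi\le Ct^2. \tag{4.18}$$

As $|z_k|\le Ck$, we get $\gamma_K\ge e^{-CK^2}$. Taking $K=\lceil c\sqrt{\ln n}\,\rceil$ with $c$ small proves the first bound.

Now let $g\in\mathcal I_\alpha$. By Fubini's theorem and (4.18) with $y=0$,

$$\pi\int|x|\,d\Pi=\int\!\!\int\frac{1-\cos tx}{t^2}\,d\Pi\,dt\le\int\frac{\min\{Ct^2,\ \ln(\kappa^{-1}(1+|t|)^\alpha)\}}{t^2}\,dt\le C_{\alpha,\kappa}.$$

With (4.17), this bounds $\int|e^{-yx}-1|\,d\Pi$. So (4.18) gives

$$-\ln|\psi_g(t+iy)|\le-\ln|\psi_g(t)|+2\int|e^{-yx}-1|\,d\Pi\le\alpha\ln(1+|t|)+C_{\alpha,\kappa}.$$

Thus $\gamma_K\ge c_{\alpha,\kappa}K^{-\alpha}$, and (3.2) applies. ■

**Proof of theorem 5:** Repeat the proof of theorem 3 on $\mathcal F\times\mathcal G_0$. As distance between two pairs, use the maximum of the Kolmogorov distance of their convolutions and the Lévy distance of their errors.

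If this distance vanishes, then $g=\tilde g$ and $\psi_f=\psi_{\tilde f}$ near zero. Both transforms are entire, so $f=\tilde f$. By compactness, the distance is at least some $4\eta_1>0$ whenever $\|f-\tilde f\|_1\ge\eta$.

From a finite $\eta_1$-net, select the member nearest to the pair formed by the empirical distribution and $g^*$. On the event $d_L(g^*,g)\le\eta_1$, the resulting pilot is $\eta$-accurate outside an event of probability at most $2e^{-2n\eta_1^2}$. Theorem 2 gives the first claim.

The Lévy distance is at most the Kolmogorov distance. For an empirical $g^*$, this gives $P(d_L(g^*,g)>\eta_1)\le2e^{-2m\eta_1^2}$, and the second claim follows. ■

**Proof of theorem 6:** (a) Take a nonzero $\phi\in C_c^\infty(0,1)$ whose moments of orders $0,\dots,\lceil\alpha\rceil$ vanish. Put

$$K:=\lceil n^{1/(2s+2\alpha+1)}\rceil,\qquad\phi_j(x):=c_0K^{-s}\phi(Kx-j),\qquad f_\omega:=\mathbf 1_{[0,1]}+\sum_{j=0}^{K-1}\omega_j\phi_j$$

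for $\omega\in\{0,1\}^K$. By interpolation between integer orders, the sum has $H^s$-norm at most $Cc_0$. For small $c_0$, therefore, $f_\omega\in\mathcal F$ and $f_\omega\ge1/2$ on $[0,1]$.

The distribution $g_\alpha$ is that of the difference of two independent gamma variables with rate $2\rho$. Hence $(f_\omega*g_\alpha)(x)\ge ce^{-3\rho|x|}$. If two indices differ only in coordinate $j$, Plancherel's identity bounds the $\chi^2$-divergence of the corresponding observation densities by

$$C\int(\phi_j*g_\alpha)^2e^{3\rho|x|}dx\le C\sum_\pm\int\big|(\psi_{\phi_j}\psi_{g_\alpha})(t\pm\tfrac32i\rho)\big|^2dt.$$

On these two lines, $|\psi_{g_\alpha}(z)|\le C|z|^{-\alpha}$ and

$$|\psi_{\phi_j}(z)|\le CK^{-s-1}|z/K|^\alpha(1+|z|/K)^{-\alpha-1}.$$

So the divergence is at most $CK^{-2s-2\alpha-1}\le C/n$, and the divergences of the $n$-fold products are bounded. By Assouad's lemma (Tsybakov (2009), theorem 2.12), every estimator of $\omega$ then has maximal expected Hamming loss at least $cK$. The $\phi_j$ have disjoint supports, so the maximal $L_1$-risk is at least $cK\|\phi_0\|_1\ge cK^{-s}$.

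For (b) and (c) we use the two-point bound: if $\|f*g-\tilde f*\tilde g\|_1\le1/n$, then one of the two risks is at least $\|f-\tilde f\|_1/4$.

(b) Put $\lambda:=L/2$, $K:=\lceil\sqrt{\ln n}\,\rceil$, $\xi:=K^{-s}$, $\omega:=2\pi K$ and $\tilde\omega:=\omega/\sqrt{1+\xi}$. Let $u:=u_\lambda$, and let $\tilde u$ be the density proportional to $u(x)(1+\xi\cos\omega x)$. The $H^s$-norm of $\tilde u$ stays bounded, and $\xi\omega\to0$. For large $n$, both densities therefore lie in $\mathcal F$, and $\|u-\tilde u\|_1\ge c\xi$.

By (4.8),

$$\frac{\psi_{\tilde u}(t)}{\psi_u(t)}=\text{const}\cdot\frac{(\lambda-it)^2+\tilde\omega^2}{(\lambda-it)^2+\omega^2}.$$

By (4.9), this equals $\exp\int_0^\infty(e^{itx}-1)q(x)\,dx$, where

$$q(x):=2e^{-\lambda x}\,\frac{\cos\omega x-\cos\tilde\omega x}x=-2e^{-\lambda x}\int_{\tilde\omega}^\omega\sin(bx)\,db,\qquad x\in\mathbb R.$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put

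$$d\nu_1:=q\cdot(\mathbf 1_{(0,\infty)}-\Phi)\,dx,\qquad d\nu_2:=q\,\Phi\,dx.$$

Since $|q(x)|\le\xi\omega e^{-\lambda x}$, both $\int e^{\rho|x|}d|\nu_1|$ and $\|\nu_2\|$ tend to zero.

For $\beta=\lambda\pm ib$, the function $e^{-\beta x}\Phi(x)$ is the convolution of $e^{-\beta x}\mathbf 1_{(0,\infty)}(x)$ with $e^{-\beta x}\varphi(x)$. Moreover,

$$\big(\varphi*(e^{-\beta\cdot}\varphi)\big)(x)=(4\pi)^{-1/2}\exp\big(-x^2/4-\beta x/2+\beta^2/4\big).$$

Hence $\|\varphi*(e^{-\beta\cdot}\Phi)\|_1\le\lambda^{-1}e^{\lambda^2/2-b^2/4}$. Integrating over $b\in[\tilde\omega,\omega]$ gives

$$\|\varphi*\nu_2\|\le Ce^{-\tilde\omega^2/4}=o(1/n).$$

Lemma 3 with $g_*=\varphi$ and the two-point bound prove (b).

(c) Take $u:=u_L$, $\tilde u:=u_{L-\xi}$ and $\nu$ as in (4.10), so that $\|u-\tilde u\|_1\ge c\xi$. Put $R:=\rho^{-1}\ln n$, and let $\nu_1$ and $\nu_2$ be the restrictions of $\nu$ to $(0,R]$ and $(R,\infty)$.

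With $c_0\le1$, choose $\xi:=c_0n^{-(1-L/\rho)}$ if $\rho>L$, and $\xi:=c_0/\ln n$ if $\rho=L$. In both cases $\xi R$ is bounded. The bound stated after (4.10) gives

$$\int e^{\rho x}d|\nu_1|\le Cc_0,\qquad\|\nu_2\|\le C\xi e^{-LR}\le Cc_0/n.$$

For small $c_0$, lemma 3 with $g_*=g_\alpha$ and the two-point bound prove (c).

(d) Let $f$ and $\tilde f$ be the centred translates of $u_L$ and $u_{-L}$. Put $g:=\tilde f*g_{\alpha-1}$ and $\tilde g:=f*g_{\alpha-1}$. Then $f*g=\tilde f*\tilde g$, as in the first example of Meister (2004).

By (4.8), the zeros of $\psi_f$ and $\psi_{\tilde f}$ are $2\pi k-iL$ and $2\pi k+iL$, $k\ne0$. As $\delta\le L$, each of these transforms has modulus at least $c/k$ within distance $\delta$ of the $k$-th zero of the other. So both pairs belong to $\mathcal S_\alpha$.

The errors have positive densities, hence $b:=\int\min\{g,\tilde g\}>0$. The minimum of the two joint densities of all $n+m$ observations has integral at least $b^m$. So one of the two risks is at least $b^m\|f-\tilde f\|_1/2$. ■
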